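# A Short Convergence Proof for Competitive Self-Play Policy Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In self-play reinforcement learning, an agent improves by playing opponents drawn from its own training process. Zhong, Zhou and Peng choose these opponents adversarially. Their main theorem says that the resulting Monte Carlo policy gradient method reaches an approximate equilibrium of a convex-concave game with high probability. Their proof controls every estimate at every iteration. We give a shorter proof that does not need this control. The prescribed sample sizes grow at least linearly, so the estimation errors vanish almost surely, and this alone forces the algorithm to stop. The quality of the output then depends on only two scalar estimates per iteration. We keep the original sample sizes, learning rates and stopping rule, with their constants, and cover the endpoint $\alpha=2$ of the learning rate range. The printed statement needs a few corrections, which we justify by examples.

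**Keywords:** self-play, policy gradient, saddle point, finite termination

## 1 Introduction

Self-play has produced strong agents in board games [2] and in simulated physical contests [3]. Every self-play method needs a rule for choosing the learner's opponent. In a two-player zero-sum game, where $x\in X$ minimizes a payoff $f$ and $y\in Y$ maximizes it, the rule should lead to a saddle point:

$$f(x^*,y)\le f(x^*,y^*)\le f(x,y^*)\qquad\forall x\in X,\ y\in Y. \tag{1}$$

Zhong, Zhou and Peng [1] derive such a rule from the perturbation method of Kallio and Ruszczyński [4]. Each player evaluates a set of candidate opponents and takes a policy gradient step against the one that looks hardest. Training ends when the estimated duality gap is small. Theorem 2 of [1] states that the output is an $O(\epsilon)$-approximate equilibrium with probability $1-O(\delta)$.

The proof in [1] introduces approximate subgradients and establishes three lemmas on the estimates. It then repeats the exact-gradient analysis with error terms and treats two cases, on an event where all estimates of all iterations are accurate. Every error has to be balanced against the constants in the learning rate and the stopping rule.

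Our aim is to remove this bookkeeping, and two observations suffice. (1) To show that the algorithm stops, one only has to rule out infinite runs. Along an infinite run the errors tend to zero, so their size at any given iteration is irrelevant. (2) To show that the output is good, one does not need gradients at all. It is enough that the strength of each player's truly hardest candidate is not badly underestimated.

Sec. 3 recalls the algorithm, and Sec. 4 states the theorem and compares it with the printed version. Sec. 5 shows why that version needs correcting. The complete proof is in Appendix A.

## 2 Related Work

Perturbation methods evaluate gradients at auxiliary points and decrease the distance to a saddle point. We take this distance argument from [4], as does [1]. The learning rate is of Polyak's type [5]. Training against exact best responses is known as exploitability descent [6]. For the sampled method considered here, we know of no proof other than the one in [1].

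Finite termination from a fixed decrease in squared distance is the perceptron argument. Bauschke and Tung [7] give a recent version for convex inequalities and trace the idea to Ridgway. Renegar and Zhou [8] combine Polyak steps with growing batches, and they treat confidence separately from termination. Their sampled constraints are evaluated exactly and all hold at the solution, whereas here both values and gradients are noisy.

Our probabilistic tools come from stochastic programming. Bayraksan and Morton [9] separate almost sure stopping from the quality of the output. Homem-de-Mello [10] studies almost sure consistency under growing sample sizes. The optimism of a sampled optimum underlies the bounds of Mak, Morton and Wood [11]. For infinite candidate sets we use the standard bracketing argument [12, Ch. 19]. Our contribution is to show that these ideas replace the error analysis of [1] with no change to its parameters.

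## 3 Method

Policies $\pi_x$ and $\pi_y$ play a stochastic game at times $t=0,\dots,T$. The payoff $f(x,y)$ is the expectation of the return $\sum_t\gamma^t r_t$. We write $\|\cdot\|$ for the Euclidean norm and $\Pi$ for the Euclidean projection onto $X\times Y$. A pair $(x,y)$ is a *$\rho$-equilibrium against $U\times V$* if

$$f(x,v)-\rho\le f(x,y)\le f(u,y)+\rho\qquad\forall (u,v)\in U\times V. \tag{2}$$

When $U\times V=X\times Y$, we call it a *$\rho$-equilibrium*.

The following is Algorithm 2 of [1], which tracks one agent of the population.

> **Algorithm 1.** Given $\epsilon>0$ and $(x^0,y^0)\in X\times Y$, repeat for $k=0,1,\dots$
>
> 1. Form candidate sets $C_x^k\subseteq X$ and $C_y^k\subseteq Y$.
> 2. Choose $v^k\in\arg\max_{v\in C_y^k}\hat f(x^k,v)$ and $u^k\in\arg\min_{u\in C_x^k}\hat f(u,y^k)$.
> 3. Set $\hat E_k=\hat f(x^k,v^k)-\hat f(u^k,y^k)$. If $\hat E_k\le3\epsilon$, return $(x^k,y^k)$.
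> 4. Compute estimates $\hat g_x^k$ of $\nabla_xf(x^k,v^k)$ and $\hat g_y^k$ of $\nabla_yf(u^k,y^k)$.
> 5. Set $(x^{k+1},y^{k+1})=\Pi(x^k-\eta_k\hat g_x^k,\ y^k+\eta_k\hat g_y^k)$.

The learning rate is

$$\eta_k=\alpha\,\frac{\hat E_k-2\epsilon}{\|\hat g_x^k\|^2+\|\hat g_y^k\|^2}, \tag{3}$$

with $\eta_k=0$ if the denominator vanishes. The pseudocode of [1] omits $\Pi$, which has no effect when the updates stay feasible. After a return we regard the sequence of iterates as constant.

At iteration $k$, each estimate averages over $m_k$ fresh trajectories, which are independent given everything that precedes the line in question. The estimate $\hat f$ averages their returns. The estimate $\hat g_x^k$ averages

$$\sum_{t=0}^T\nabla_x\log\pi_x(a_t\mid s_t)\,\hat Q_t, \tag{4}$$

and $\hat g_y^k$ is analogous. We call $\hat Q_t$ unbiased if it has the same conditional mean as $\sum_{j\ge t}\gamma^jr_j$ given $(s_t,a_t)$. In that case the policy gradient theorem [13] says that (4) has mean $\nabla_xf$.

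In [1] it is left open how the trajectories of different candidates are related. We allow either of the following.

- **(F) Finite population.** For some fixed $n$, every candidate set has at most $n$ elements. The estimates for different candidates may be dependent in any way. This is the case of the population algorithm of [1].
- **(S) Shared seeds.** The candidate sets are arbitrary. Each iteration draws i.i.d. seeds $\omega_1,\dots,\omega_{m_k}$, and the $i$-th return of a pair $z=(x,y)$ is $Z(z,\omega_i)$. Here $Z$ is a fixed, jointly measurable simulator of the game, and for each $z$ the function $Z(\cdot,\omega)$ is almost surely continuous at $z$.

Under our assumptions a simulator as in (S) always exists (Remark 3), so this convention excludes no game and no candidate sets. As the algorithm presupposes, the extrema in Line 2 are attained, and all choices are measurable.

## 4 Convergence Analysis

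We first state a deterministic fact.

**Assumption 1.** The sets $X,Y\subseteq\mathbb R^d$ are nonempty, compact and convex, with $\ell_1$-diameter at most $D$, where $D\ge1$. The payoff $f$ is differentiable, convex in $x$ and concave in $y$.

**Theorem 1 (Termination with vanishing errors).** *Let Assumption 1 hold and let $0<\alpha\le2$. Then Alg. 1 has no infinite run along which the gradient estimates are bounded and the errors of the four estimates $\hat f(x^k,v^k)$, $\hat f(u^k,y^k)$, $\hat g_x^k$, $\hat g_y^k$ tend to zero.*

The main theorem also needs bounded samples, and candidate sets that can detect a poor iterate.

**Assumption 2.** Returns lie in $[-R,R]$. The estimates $\hat Q_t$ are unbiased and lie in $[-R,R]$. Both policies satisfy $\|\nabla_\theta\log\pi_\theta(a\mid s)\|_\infty\le B$, where $B\ge1$.

**Assumption 3.** The set $C_x^k\times C_y^k$ is compact and contains $(x^k,y^k)$. If $(x^k,y^k)$ is a $5\epsilon$-equilibrium against this set, then it is a $5\epsilon$-equilibrium.

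**Theorem 2 (Convergence of the Monte Carlo method; Theorem 2 of [1]).** *Let Assumptions 1–3 hold, let $0<\delta<1$ and $0<\alpha\le2$, and use the learning rate (3) with sample sizes*

$$m_k\ge\frac{2R^2B^2D^2}{\epsilon^2}\log\frac{2d}{\delta2^{-k}}. \tag{5}$$

*Then Alg. 1, under either (F) or (S), stops almost surely. With probability at least $1-2\delta/d$, its output $(\bar x,\bar y)$, which is the limit of the iterates, satisfies*

$$f(\bar x,y)-5\epsilon\le f(\bar x,\bar y)\le f(x,\bar y)+5\epsilon\qquad\forall x\in X,\ y\in Y.$$

**Discussion.** The sample size (5), the learning rate (3), the threshold $3\epsilon$ and the accuracy $5\epsilon$ are those of Appendix B of [1]. Our assumptions correspond to its Assumptions B.1, B.3 and B.4. We have written out conditions that its proof uses without listing them: the domains are convex, $f$ is differentiable, and the iterate is among its own candidates. The last holds by construction in the population algorithm.

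The statement differs from the printed one in four further places. Sec. 5 gives a counterexample for each.

- We exclude $\alpha=0$.
- The equilibrium inequalities are oriented to agree with (1). They are printed in reverse in the theorem and in B.4.
- Assumption B.4 is taken at tolerance $5\epsilon$, where the original proof applies it. It is printed with tolerance $\epsilon$.
- We specify how infinitely many candidates are evaluated.

Our argument also avoids three steps of the original proof that would need repair. First, Lemma 3 of [1] bounds the coordinates of (4) by $RB$, whereas the assumptions give $(T+1)RB$. For us any finite bound suffices. Second, a concentration bound for a fixed pair is applied there to the selected opponents, and to all candidates at once. Third, the gradient and value errors are each charged $2\epsilon$, which guarantees no progress when $3\epsilon<\hat E_k\le4\epsilon$. The direct repair enlarges $m_k$ by an amount depending on $T$ and $n$. Theorem 2 shows that this is unnecessary.

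## 5 Examples

These examples are not used in the proof. Each is a one-step game with actions $a,b\in\{\pm1\}$, domains $X=Y=[-\frac12,\frac12]$, policies $\pi_\theta(a)=(1+a\theta)/2$, and $\hat Q_0=r$. Thus $B=2$ and $D=1$. A constant coordinate can be appended to meet the convention $d>1$ of [1]. Unless stated otherwise, a player's candidates are its current parameter and $\pm\frac12$. Since $f$ is affine in each variable, B.4 then holds at every tolerance and in either orientation.

**Zero learning rate.** Take Matching Pennies, $r=ab$, so that $f=xy$. The duality gap is $(|x|+|y|)/2$, so no boundary point of $X\times Y$ is a $\rho$-equilibrium for $\rho<1/8$. With $\alpha=0$, an iterate that starts on the boundary stays there.

**Orientation.** Take $r=a$, so that $f=x$. Theorem 2 gives $\bar x\le-\frac12+5\epsilon$ with high probability. The printed inequality would require $\bar x\ge\frac12-O(\epsilon)$.

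**Tolerance.** Put $p=x+\frac12$ and $q=y+\frac12$, and let

$$f=\tfrac52\epsilon\,p(1-q)+(p-\tfrac45)q.$$

The reward is the same formula evaluated at $(x,y)=(a,b)$. Start at $(p,q)=(1,0)$, with initial candidates $p\in\{0,1\}$ and $q=0$. The choice $p=0$ is always a best response. Any $\epsilon$-equilibrium against these candidates has $\frac52\epsilon p\le2\epsilon$, and then $q=0$ is a best response too. Hence B.4, oriented as in (2), holds at tolerance $\epsilon$ at every point. Yet the initial gap over the candidates is $\frac52\epsilon$. For large $m_0$ the algorithm stops at once with probability close to one, although Player 2 can gain $\frac15-\frac52\epsilon$.

**Infinitely many independent evaluations.** In Matching Pennies, let $C_x^k=X$, $C_y^k=Y$, $\alpha>0$ and $\epsilon<2/3$, and evaluate the candidates independently. Each return takes each sign with probability at least $3/8$. So almost surely each candidate set has a member with only positive returns and a member with only negative returns. Thus $\hat E_k=2$ for all $k$, and the algorithm never stops.

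Given the past, $\hat g_x^k\ne0$ with probability at least $1/4$, because changing one sampled action $b$ changes its value. Almost surely, then, the unprojected step has length at least $\alpha(1-\epsilon)/\sqrt2$ infinitely often. This rules out an interior limit, and a boundary limit has duality gap at least $1/4$.

## 6 Conclusion

The convergence of perturbation-based self-play follows from two separate facts. Vanishing errors force the algorithm to stop, and two one-sided estimates per iteration certify its output. Assumption 3 remains a strong hypothesis, as in [1]. It would be useful to know when a trained population satisfies it.

## A Proofs

We use two classical results, which the proof in [1] also needs.

- *Minimax theorem* [14]. A continuous convex-concave function on a product of nonempty compact convex subsets of $\mathbb R^d$ has a saddle point.
- *Hoeffding's inequality* [15]. The average of $m$ independent variables in $[-L,L]$ exceeds its mean by more than $\lambda>0$ with probability at most $e^{-m\lambda^2/(2L^2)}$. The same bound holds for the lower tail.

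### A.1 Proof of Theorem 1

Suppose there is such a run. Let $z^*=(x^*,y^*)$ be a saddle point, and put $z^k=(x^k,y^k)$ and $g^k=(\hat g_x^k,-\hat g_y^k)$. The domains are bounded and the errors vanish, so convexity in $x$ and concavity in $y$ give

$$
\begin{aligned}
\langle g^k,z^k-z^*\rangle
&\ge f(x^k,v^k)-f(x^*,v^k)+f(u^k,y^*)-f(u^k,y^k)-o(1)\\
&\ge \hat E_k-o(1).
\end{aligned}
$$

The second line uses $f(x^*,v^k)\le f(u^k,y^*)$, which follows from (1).

The run never stops, so $\hat E_k>3\epsilon$. For all large $k$, the inner product is therefore at least $\hat E_k-\epsilon>0$, and in particular $g^k\ne0$. By (3), $\eta_k\|g^k\|^2\le2(\hat E_k-2\epsilon)$. Projection does not increase the distance to $z^*$, so

$$
\begin{aligned}
\|z^k-z^*\|^2-\|z^{k+1}-z^*\|^2
&\ge\eta_k\left(2\langle g^k,z^k-z^*\rangle-\eta_k\|g^k\|^2\right)\\
&\ge2\epsilon\,\eta_k\ \ge\ \frac{2\alpha\epsilon^2}{\sup_j\|g^j\|^2}.
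\end{aligned}\tag{6}
$$

A nonnegative sequence cannot decrease by a fixed positive amount at every large $k$. ∎

### A.2 Proof of Theorem 2

We apply Hoeffding's inequality conditionally on everything that precedes the batch in question. Estimates that are never computed, because the algorithm has stopped, are assigned error zero.

**The algorithm stops.** By (5), $m_k\ge ck$ for some $c>0$. Hence $\sum_k e^{-m_k\lambda^2/(2L^2)}<\infty$ for all $\lambda,L>0$. The Borel–Cantelli lemma, applied with $\lambda=1,\frac12,\frac13,\dots$, gives the following.

> $(\ast)$ If each iteration forms a bounded number of averages of $m_k$ conditionally independent, uniformly bounded samples, then their errors tend to zero almost surely.

This applies to the $2d$ gradient coordinates, whose samples are bounded by $(T+1)RB$. Under (F) it also applies to the at most $2n$ value estimates.

Under (S), fix $\lambda>0$. By dominated convergence and compactness, finitely many relatively open balls $N$ with $\mathbb E[\sup_NZ-\inf_NZ]\le\lambda$ cover $X\times Y$. On such a ball, $\hat f$ lies between the sample averages of $\inf_NZ$ and $\sup_NZ$, and $f$ lies between their means. Applying $(\ast)$ to these averages gives $\limsup_k\sup|\hat f-f|\le\lambda$ almost surely. Now let $\lambda\to0$ along a sequence.

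In both cases the four errors in Theorem 1 vanish almost surely, and the gradient estimates are bounded. So the algorithm stops almost surely.

**The output is an approximate equilibrium.** Let $\tilde v^k$ maximize the true payoff $f(x^k,\cdot)$ over $C_y^k$, and let $\tilde u^k$ minimize $f(\cdot,y^k)$ over $C_x^k$. These points are determined before Line 2 draws its samples. By (5) and $BD\ge1$, each of the inequalities

$$f(x^k,\tilde v^k)\le\hat f(x^k,\tilde v^k)+\epsilon,\qquad f(\tilde u^k,y^k)\ge\hat f(\tilde u^k,y^k)-\epsilon \tag{7}$$

fails with probability at most $e^{-m_k\epsilon^2/(2R^2)}\le\delta2^{-k}/(2d)$. Summing over $k\ge0$, we find that (7) holds throughout the run with probability at least $1-2\delta/d$. On this event, at the stopping iteration, every $(u,v)\in C_x^k\times C_y^k$ satisfies

$$f(x^k,v)-f(u,y^k)\le\hat f(x^k,\tilde v^k)-\hat f(\tilde u^k,y^k)+2\epsilon\le\hat E_k+2\epsilon\le5\epsilon.$$

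Taking first $u=x^k$ and then $v=y^k$ shows that the output is a $5\epsilon$-equilibrium against the candidates. Assumption 3 completes the proof. ∎

**Remark 1.** The main text of [1] gives the sample size only up to a constant, and any constant works. Suppose $m_k\ge\kappa R^2B^2D^2\epsilon^{-2}\log(d2^k/\delta)$ with $\kappa>0$. The proof of stopping is unchanged. Replacing $\epsilon$ by $\epsilon\sqrt{2/\kappa}$ in (7) gives accuracy $(3+2\sqrt{2/\kappa})\epsilon$ with probability at least $1-4\delta/d$, when Assumption 3 is taken at that tolerance.

**Remark 2.** Under (F), the proof also bounds the number of iterations. Put $H=T+1$. Inequality (6) holds whenever all value errors are at most $\epsilon/4$ and all gradient coordinate errors are at most $\epsilon/(4D)$. At iteration $k$ this fails with probability at most $4(n+d)2^{-k/(16H^2)}$. Moreover, $\|z^k-z^*\|^2\le2D^2$ and $\|g^k\|^2\le2dH^2R^2B^2$. So with probability at least $1-\delta$, the number of iterations is at most

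$$O\!\left(H^2\log\frac{(n+d)H}{\delta}\right)+\frac{2dH^2R^2B^2D^2}{\alpha\epsilon^2}.$$

**Remark 3.** Classical rejection sampling provides a simulator as in (S), though not an efficient one. Fix a reference pair of policies. By Assumptions 1 and 2, the likelihood ratio $L_z(\tau)$ of a trajectory $\tau$ under $z$, relative to the reference pair, is continuous in $z$ and lies in $[1/M,M]$, where $M=e^{2(T+1)BD}$.

Let a seed consist of independent reference trajectories $\tau_1,\tau_2,\dots$ and independent uniform variables $\xi_1,\xi_2,\dots$ on $[0,1]$. Define $Z(z,\omega)$ as the return of the first $\tau_j$ with $M\xi_j\le L_z(\tau_j)$. This return has the correct law. For fixed $z$, ties have probability zero, so $Z(\cdot,\omega)$ is almost surely constant near $z$. Finally, every $z$ accepts no later than the first $j$ with $\xi_j\le M^{-2}$. Hence $\hat f$ almost surely takes finitely many values, and the extrema in Line 2 are attained.
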